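# Regular Expressions Are as Hard to Learn as Nondeterministic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondeterministic automata can be exponentially more succinct than regular expressions. Attias, Reyzin, Srebro and Vardi asked whether this makes them harder to learn. We show that in the distribution-free model it does not: the two problems are equivalent, with or without membership queries. For every constant $0<a<1/2$, learning automata under the uniform distribution is equivalent to learning regular expressions under product distributions of bias at most $n^{-a}$. With complement, regular expressions are exactly as hard as general circuits, and with intersection exactly as hard as semi-unbounded circuits. These equivalences are unconditional.

We also show that very little syntax is needed for hardness. A single binary subsequence pattern is as hard as an arbitrary Boolean formula, which answers a question of Angluin, Aspnes, Eisenstat and Kontorovich. Assuming local pseudorandom generators, one complement operator makes query learning hard under the uniform distribution.

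## 1 Introduction

Is a regular expression (RE) any easier to learn than a nondeterministic finite automaton (NFA)? Both describe the regular languages, but a learner's running time is measured against the size of the description. Converting an NFA to an RE can increase that size exponentially, so a fast learner for REs need not be a fast learner for NFAs.

Attias et al. (2025) made this point and proved separately that REs are hard to learn. Their proofs embed DNFs and local pseudorandom generators in plain REs, and Boolean formulas in REs with intersection or complement. They left two questions. Does the succinctness gap separate the learnability of REs from that of NFAs? And can either class be learned in polynomial time with membership queries (MQ) under the uniform distribution?

We answer the first question negatively, both for distribution-free learning and for distributions very close to uniform. We also identify a circuit class equivalent to each of the two extensions. Table 1 lists the results.

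**Table 1.** Here $\equiv$ denotes equivalence under polynomial-time reductions. Only the last row uses an assumption.

| Representation | Setting | Result | Theorem |
|---|---|---|---|
| Plain RE | Distribution-free, PAC or PAC+MQ | $\equiv$ NFAs $\equiv$ nondeterministic branching programs | 4.2 |
| Plain RE | Bias $n^{-a}$, $a<1/2$, PAC or PAC+MQ | $\equiv$ NFAs under the uniform distribution | 4.4 |
| Binary shuffle ideal | Distribution-free, PAC | At least as hard as formulas | 4.6 |
| RE with intersection | Distribution-free or uniform, PAC or PAC+MQ | $\equiv$ semi-unbounded circuits | 5.2 |
| RE with complement | Distribution-free or uniform, PAC or PAC+MQ | $\equiv$ general circuits | 5.2 |
| RE with one complement | Uniform, PAC+MQ | Hard | 5.4 |

We do not settle the second question, and our equivalence of REs and NFAs does not cover REs under the exactly uniform distribution. Theorem 4.4 shows that a polynomial-time algorithm for REs would also learn NFAs if it tolerated a bias of $n^{-0.49}$. Theorem 5.4 shows that, under its assumption, such an algorithm could not tolerate one complement.

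The equivalences rest on one idea. After matching a factor of a concatenation, an RE forgets which branch it took, but it has still advanced to a particular position in the string. That position can store an automaton state or the name of a gate.

**Earlier work.** Pitt and Warmuth (1990) introduced prediction-preserving reductions and showed that NFAs are complete for learning nondeterministic logspace. Angluin and Kharitonov (1995) extended such reductions to queries, and we use their device of accepting every malformed input. The *matching* problem is NL-complete for plain REs (Jiang and Ravikumar, 1991), LOGCFL-complete with intersection, and P-complete with complement (Petersen, 2000, 2002). Our theorems are learning counterparts of these results. A learning reduction must additionally encode the example without seeing the target, and may have to answer arbitrary queries or preserve the distribution.

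## 2 REs, Branching Programs and Circuits

The alphabet is $\Sigma=\{0,1\}$, and logarithms are to base two.

**Regular expressions.** Plain REs are built from $\emptyset,\epsilon,0,1$ by union $\vee$, concatenation and star. The classes $\mathsf{RE}(\cap)$ and $\mathsf{RE}(\neg)$ also allow intersection $\wedge$ and complement $\neg$, respectively. Size is the number of symbols and operators. Inside an expression, $\Sigma$ abbreviates $(0\vee1)$ and powers abbreviate repeated concatenation. We never use a counting operator.

**Branching programs.** A *nondeterministic branching program* (NBP) of width $W$ and length $T\ge n$ has states $Q=\{0,\dots,W-1\}$, sets $I,F\subseteq Q$, and relations $\Delta_1,\dots,\Delta_T\subseteq Q\times\Sigma\times Q$. It reads $x\in\Sigma^n$ cyclically, so we write $x_{t+n}=x_t$. It accepts if there are states $q_0\in I,q_1,\dots,q_T\in F$ with $(q_{t-1},x_t,q_t)\in\Delta_t$ for every $t$. Its size is $WT$.

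The cyclic order costs only a polynomial factor, since a program can wait for the variable it needs. Polynomial-size NBPs compute exactly NL/poly. An NFA restricted to $\Sigma^n$ is an NBP with $T=n$.

**Circuits.** Our circuits have layers $0,\dots,D$ of at most $W$ gates each. Layer $0$ holds the $2n$ literals, layer $D$ holds only the output, and wires join consecutive layers. We use two normal forms.

- In a *general circuit*, every gate is a NOR, and the size is $WD$. Every Boolean circuit can be put in this form with polynomial overhead.
- In a *semi-unbounded circuit*, every gate is the AND of two ORs, and the size is $W2^D$. Polynomial size gives nonuniform $\mathsf{SAC}^1$, which equals LOGCFL/poly (Venkateswaran, 1991).

## 3 Learning Models

A PAC learner receives $n$, a size bound $s$, parameters $\varepsilon,\delta$, and examples $(x,f(x))$ with $x\sim\mathcal D$ on $\Sigma^n$. With probability $1-\delta$ it must output a circuit whose error under $\mathcal D$ is at most $\varepsilon$. A PAC+MQ learner may also query $f$ anywhere on $\Sigma^n$. Each model has a distribution-free version and a uniform version, giving *four settings*.

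A learner is *tractable* if it runs in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$. A *weak* learner need only achieve error $1/2-1/\mathrm{poly}(n,s)$ with probability $2/3$. Two learning problems are *equivalent* if a learner for either yields a learner for the other, with polynomial overhead and a polynomial change of parameters.

We use the following form of the standard reductions. Extend every target by $f(\bot)=1$.

**Lemma 3.1 (Transfer).** *Let $\psi:\Sigma^N\to\Sigma^n\cup\{\bot\}$ and $E_\rho:\Sigma^n\to\Sigma^N$ be independent of the target and computable in time $\mathrm{poly}(n,s)$, where $\rho$ is efficiently samplable. Suppose that with probability at least $1/2$, $\rho$ is good, meaning that $\psi(E_\rho(x))=x$ for all $x$. Suppose that otherwise $\psi(E_\rho(x))=\bot$ for all $x$.*

*Then learning $f$ under $\mathcal D$ reduces to learning $f\circ\psi$ under the distribution of $E_\rho(x)$, $x\sim\mathcal D$. This holds both in PAC and in PAC+MQ.*

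**Proof.** Given an example $(x,f(x))$, draw a fresh $\rho$. Label $E_\rho(x)$ with $f(x)$ if $\rho$ is good, and with $1$ otherwise. Answer a query $w$ with $f(\psi(w))$. Run the learner with parameters $\varepsilon\delta/6$ and $\delta/3$ to obtain $h$.

Next draw $\rho$ until it is good. Except with probability $\delta/3$, this takes $O(\log(1/\delta))$ draws. If the learner succeeded, then $h\circ E_\rho$ has expected error at most $\varepsilon\delta/3$. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $\delta/3$. ∎

## 4 Hardness of Plain REs

### 4.1 Distribution-free equivalence with NFAs

We precede each input bit with a run of zeros, and represent the state by the number of those zeros already matched. For width $W$ and length $T$, define
$$E(x)=(0^W1x_1)(0^W1x_2)\cdots(0^W1x_T)\,0^W1.$$
This string has length $N_0=T(W+2)+W+1$. For $v\in\Sigma^{N_0}$, let $\psi_0(v)=x$ if $v=E(x)$, and let $\psi_0(v)=\bot$ if there is no such $x$.

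**Lemma 4.1 (Polynomial-Size NBP $\to$ RE Translation).** *If $f$ has an NBP of width $W$ and length $T$, then $f\circ\psi_0$ is computed on $\Sigma^{N_0}$ by an RE of size $O(TW^3+N_0^2)$ that uses only union and concatenation.*

**Proof.** Define
$$P_0=\bigvee_{q\in I}0^q,\qquad P_t=\bigvee_{(p,b,q)\in\Delta_t}0^{W-p}\,1\,b\,0^q\quad(1\le t\le T),\qquad P_{T+1}=\bigvee_{p\in F}0^{W-p}1.$$
We claim that for $t\le T$, the prefixes of $E(x)$ matching $P_0\cdots P_t$ are exactly the strings
$$(0^W1x_1)\cdots(0^W1x_t)\,0^q$$
for which $q$ is reachable in $t$ steps on $x$.

This is immediate for $t=0$. For $t<T$, such a prefix is followed by $0^{W-q}1x_{t+1}0^W$. A word $0^{W-p}1b0^{q'}$ of $P_{t+1}$ matches there exactly when $p=q$ and $b=x_{t+1}$, which gives the induction step. The last factor similarly forces $q\in F$. Hence $P=P_0\cdots P_{T+1}$ matches $E(x)$ exactly when $f(x)=1$.

A string is outside the range of $E$ exactly when a fixed position holds the wrong bit, or two consecutive copies of a variable differ. There are $O(N_0)$ such events, each described by a concatenation of $N_0$ factors from $\{0,1,\Sigma\}$. The union of these expressions with $P$ computes $f\circ\psi_0$. ∎

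**Theorem 4.2 (Distribution-Free Equivalence).** *Learning plain REs, NFAs and NBPs are equivalent problems in distribution-free PAC, and also in distribution-free PAC+MQ.*

**Proof.** An RE has an NFA of polynomial size, and an NFA on $\Sigma^n$ is an NBP. For the remaining reduction, pad the target NBP with unused states and identity layers, so that $W$ and $T$ depend only on $n$ and $s$. Then apply Lemmas 4.1 and 3.1 with $E_\rho=E$. ∎

Every distribution-free hardness result for NFAs therefore transfers to REs. In particular, by Angluin and Kharitonov (1995), plain REs are hard with queries under each of the RSA, Blum-integer factoring and quadratic residuosity assumptions. Attias et al. obtained query hardness from these assumptions only for extended REs.

### 4.2 Equivalence near the uniform distribution

The encoding $E$ fixes most of its bits. We now replace each fixed bit with a block of slightly biased bits, which an RE decodes by recursive majority. This is the classical method of amplification by formulas (see Valiant, 1984).

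**Lemma 4.3 (Detecting a Small Bias).** *For every constant $b>2$ there is a constant $C$ such that the following holds. For all $0<\eta,\xi\le1/4$, there is an efficiently computable $m:\Sigma^L\to\Sigma$, with $L\le C\eta^{-b}\log^C(1/\xi)$, such that:*

1. *Complementing all input bits complements $m$.*
2. *If the bits are independent and equal to $1$ with probability $1/2+\eta$, then $m=1$ with probability at least $1-\xi$.*
3. *The sets $m^{-1}(0)$ and $m^{-1}(1)$ are the languages of plain REs $M_0,M_1$ of size at most $L^C$.*

**Proof.** Choose an odd constant $r\ge3$ such that $\lambda=\sqrt{r/2}$ satisfies $\lambda^b\ge r$. Let $m$ be the complete depth-$D$ tree of $r$-input majority gates, so that $L=r^D$. Item 1 holds because $r$ is odd.

For item 3, start with $M_\sigma^{(0)}=\sigma$ and put
$$M_\sigma^{(j+1)}=\bigvee_{y\in\Sigma^r:\ \mathrm{Maj}(y)=\sigma}M_{y_1}^{(j)}\cdots M_{y_r}^{(j)}.$$
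Each level multiplies the size by at most the constant $2^r(r+1)$.

For item 2, let $g(\beta)$ be the output bias of a majority gate whose inputs are independent with bias $\beta$. Then $g(0)=0$, $g(1/2)=1/2$, and
$$g'(\beta)=r\binom{r-1}{(r-1)/2}\left(\tfrac14-\beta^2\right)^{(r-1)/2}.$$
Thus $g$ is increasing and strictly concave on $[0,1/2]$, and $g(\beta)>\beta$ in the interior. Also $g'(0)\ge r/\sqrt{2(r-1)}>\lambda$, so $g(\beta)\ge\lambda\beta$ on some interval $[0,\beta_0]$ with $\beta_0>0$.

After $\lceil\log_\lambda(1/\eta)\rceil$ levels the bias is at least $\beta_0$. After constantly many more, the error probability $e$ is at most $2^{-r-1}$. A gate errs only if at least two inputs err, so each further level replaces $e$ with at most $2^re^2$. Another $\lceil\log\log(1/\xi)\rceil$ levels bring the error to at most $\xi$. For this total depth, $r^D=O(\eta^{-b}\log^{\log r}(1/\xi))$. ∎

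A product distribution on $\Sigma^n$ has *bias at most $n^{-a}$* if every marginal is within $n^{-a}$ of $1/2$. We give the learner the marginals as binary fractions, and count them as part of its input. This only strengthens the hardness direction of the next theorem.

**Theorem 4.4 (Equivalence near the Uniform Distribution).** *Fix $0<a<1/2$. The following problems are equivalent in PAC, and also in PAC+MQ:*

1. *learning NFAs under the uniform distribution;*
2. *learning plain REs on $\Sigma^n$ under product distributions of bias at most $n^{-a}$.*

**Proof.** *Reduction of 1 to 2.* Let $f$ be computed on $\Sigma^n$ by an NFA of size at most $s$. Apply Lemma 4.1 with $T=n$ to obtain an expression $R$ on $\Sigma^{N_0}$. Each variable now occurs exactly once in $E(x)$.

Fix $2<b<1/a$, and apply Lemma 4.3 with $\xi=1/(4N_0)$. With $N=N_0L$,
$$\eta N^a\le\eta^{1-ab}\left(CN_0\log^C(4N_0)\right)^a.$$
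Since $ab<1$, we can take $1/\eta$ to be a power of two, polynomial in $N_0$, that makes this at most $1$. Then $\eta\le N^{-a}$ and $N=\mathrm{poly}(n,s)$.

Divide a string $w\in\Sigma^N$ into $N_0$ blocks of length $L$, one for each position of $E(x)$. Let $m(w)\in\Sigma^{N_0}$ be the result of applying $m$ to every block, and put $\psi(w)=\psi_0(m(w))$. Replace each letter $\sigma$ in $R$ with $M_\sigma$. The resulting RE has polynomial size and matches $w$ exactly when $R$ matches $m(w)$. It therefore computes $f\circ\psi$ on all of $\Sigma^N$.

Define a product distribution $\mu$ as follows. A bit equals $1$ with probability $1/2+\eta$ in a block for a fixed $1$, with probability $1/2-\eta$ in a block for a fixed $0$, and with probability $1/2$ in a block for a variable.

Draw $\rho\sim\mu$. Obtain $E_\rho(x)$ from $\rho$ by complementing the block of each $x_i$, if necessary, so that it decodes to $x_i$. For uniform $x$, these complementations are fair coin flips independent of $\rho$, so $E_\rho(x)\sim\mu$.

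If all the fixed blocks decode correctly, then $\rho$ is good. This happens with probability at least $1-N_0\xi=3/4$. Otherwise $\psi(E_\rho(x))=\bot$ for every $x$. Lemma 3.1 completes the reduction.

*Reduction of 2 to 1.* Let the marginals $p_1,\dots,p_n$ be multiples of $2^{-k}$. Define $\psi:\Sigma^{kn}\to\Sigma^n$ by setting bit $i$ to $1$ exactly when the $i$-th $k$-bit block, read as an integer, is less than $p_i2^k$.

If $f$ has an RE of size $s$, then $f\circ\psi$ has an NFA of size $\mathrm{poly}(n,s,k)$. This NFA stores the position, the status of the current comparison, and a state of an NFA for $f$.

Let $\rho$ specify, for each $i$ and $\sigma\in\Sigma$, a uniformly random block that decodes to $\sigma$ in position $i$. Let $E_\rho(x)$ concatenate the blocks selected by $x$. When $x$ has the given product distribution, $E_\rho(x)$ is uniform. Apply Lemma 3.1 again. ∎

With queries, the excluded value $a=1/2$ is exactly the uniform problem. If $\mu$ has biases $|\beta_i|\le n^{-1/2}$ and $U$ is uniform, then Cauchy–Schwarz gives
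$$\mu(S)^2\le U(S)\prod_i(1+4\beta_i^2)\le e^4\,U(S)$$
for every set $S$. A uniform-distribution learner, whose examples can be simulated by queries, therefore already succeeds under $\mu$.

### 4.3 Binary shuffle ideals, and comparison to Angluin et al. (2013)

Write $u\sqsubseteq w$ if $u$ is a subsequence of $w$. The *shuffle ideal* of $u=u_1\cdots u_k$ is the set of such $w$, described by $\Sigma^\star u_1\Sigma^\star\cdots u_k\Sigma^\star$. Angluin et al. (2013) proved that shuffle ideals are hard to learn over a sufficiently large alphabet, using extra letters to delimit subformulas. They left the binary case open, as Attias et al. also note.

We keep their gate-by-gate approach and replace the delimiters with long runs. Related gadgets occur in work on compressed subsequence matching (Lifshits and Lohrey, 2006) and on binary longest common subsequences (Bringmann and Künnemann, 2015).

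**Lemma 4.5 (Binary Gates).** *Let $|u|,|v|\le|w|=\ell$. Put $g=2\ell+1$ and $Z=(01)^\ell1^g0^g1^g(01)^\ell$. Then*
$$\begin{aligned}
u\,1^g0^g\,v\sqsubseteq w\,1^g0^g\,w&\iff u\sqsubseteq w\ \text{ and }\ v\sqsubseteq w,\\
u\,1^g0^{2g}1^g\,v\sqsubseteq w\,1^g0^g\,Z\,0^g1^g\,w&\iff u\sqsubseteq w\ \text{ or }\ v\sqsubseteq w.
\end{aligned}$$

**Proof.** Call the left string the pattern and the right string the text. Suppose that the pattern embeds and $u\not\sqsubseteq w$. Then $u$ ends after the first copy of $w$, so fewer than $g$ symbols of the following run $1^g$ remain available. Consequently, the pattern's first run $1^g$ ends after the text's prefix $w1^g0^g$.

In the first line, this forces $0^g$ into the last copy of $w$, which is too short. The case $v\not\sqsubseteq w$ follows by reversing the strings and exchanging the letters. The other direction is immediate.

In the second line, suppose that the pattern embeds but neither $u$ nor $v$ embeds in $w$. The pattern's first run $1^g$ then ends in $Z$ or later. Symmetrically, its second run $1^g$ starts in $Z$ or earlier. Thus $0^{2g}\sqsubseteq Z$, although $Z$ has only $g+2\ell<2g$ zeros.

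Conversely, every word of length at most $\ell$ embeds in $(01)^\ell$. If $u\sqsubseteq w$, embed $u1^g0^g$ in $w1^g0^g$ and $0^g1^gv$ in $Z$. The case $v\sqsubseteq w$ is symmetric. ∎

**Theorem 4.6 (Hardness of Binary Shuffle Ideals).** *Distribution-free PAC learning of Boolean formulas reduces to distribution-free PAC learning of shuffle ideals over $\{0,1\}$.*

**Proof.** A formula of size $s$ has an equivalent AND/OR formula over literals of depth $O(\log s)$ (Spira, 1971). By duplicating subformulas, make it a complete binary tree with alternating levels of AND and OR gates. Its depth $D=O(\log s)$ can be chosen to depend only on $s$.

Let $y=(x_1,\dots,x_n,\bar x_1,\dots,\bar x_n)$ and
$$w_0(x)=1^{y_1}0\,1^{y_2}0\cdots1^{y_{2n}}0.$$
This text has length $3n$. The pattern $0^{j-1}10^{2n-j+1}$ needs all of its zeros, so it embeds exactly when $y_j=1$. Assign this pattern to every leaf labeled $y_j$.

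Now apply Lemma 4.5 level by level. All gates on a level share one text, which does not depend on the formula. Patterns remain no longer than their texts, and each level multiplies the text length by at most $27$.

At the root we obtain a pattern $u_f$, depending only on the formula, and a text $w_D(x)$ of fixed length at most $3n\cdot27^D$. They satisfy $u_f\sqsubseteq w_D(x)\iff f(x)=1$. Run the learner on the examples $(w_D(x),f(x))$ and output $h\circ w_D$. ∎

By Kearns and Valiant (1994), binary shuffle ideals are therefore hard under each of the three number-theoretic assumptions above.

## 5 Hardness of Extended REs

### 5.1 Equivalence with circuit classes

Intersection and complement can test the length of a prefix, so the input no longer needs markers. We use prefix lengths as gate addresses, which lets one subexpression evaluate a whole layer.

**Lemma 5.1 (Polynomial-Size Circuit $\to\mathsf{RE}(\neg)/\mathsf{RE}(\cap)$ Translation).** *Let $f$ have a circuit of width $W$ and depth $D$, and put $N=(D+2)W^2$. There is an expression that matches a string $w$ of length at least $N$ exactly when $f(w_1,\dots,w_n)=1$. For a general circuit, it is in $\mathsf{RE}(\neg)$ and has size $\mathrm{poly}(N)$. For a semi-unbounded circuit, it is in $\mathsf{RE}(\cap)$ and has size $2^D\mathrm{poly}(N)$.*

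**Proof.** Number the gates of each layer within $\{0,\dots,W-1\}$. Give gate $j$ of layer $t$ the address
$$p(t,j)=(t+1)W^2+\begin{cases}j&t\text{ even},\\ jW&t\text{ odd}.\end{cases}$$
All addresses lie in $[n,N)$. For fixed $t$, the difference $p(t+1,j)-p(t,i)$ equals $W^2+jW-i$ or $W^2+j-iW$. It is positive and determines $(i,j)$.

We construct $R_t$ so that a prefix of $w$ matches $R_t$ exactly when its length is the address of a true gate in layer $t$. Let $R_0$ be the union, over the literals, of $\Sigma^{i-1}b\,\Sigma^{p(0,j)-i}$, where literal $j$ asserts $x_i=b$.

For a set $H$ of wires from layer $t$ to layer $t+1$, define
$$S_H=\bigvee_{(i,j)\in H}\Sigma^{p(t+1,j)-p(t,i)}.$$
Because differences determine pairs, the prefix of length $p(t+1,j)$ matches $R_tS_H$ exactly when some true gate $i$ has $(i,j)\in H$.

Let $A_t=\bigvee_j\Sigma^{p(t,j)}$, where $j$ ranges over the gates of layer $t$. Let $B_t$ match all other lengths: it is the union of $\Sigma^N\Sigma^\star$ with the powers $\Sigma^\ell$ for which $\ell<N$ is not an address in layer $t$.

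For a NOR layer with wires $H$, set
$$R_{t+1}=\neg(R_tS_H\vee B_{t+1}).$$
For a semi-unbounded layer whose first and second ORs use wires $H$ and $H'$, set
$$R_{t+1}=(R_tS_H)\wedge(R_tS_{H'})\wedge A_{t+1}.$$
Both rules preserve the invariant. The first uses $R_t$ once and the second uses it twice, and each adds $\mathrm{poly}(N)$ symbols. The required expression is $R_D\Sigma^\star$. ∎

**Theorem 5.2 (Equivalence of Extended REs and Circuits).** *In each of the four settings, learning $\mathsf{RE}(\neg)$ is equivalent to learning general circuits, and learning $\mathsf{RE}(\cap)$ is equivalent to learning semi-unbounded circuits.*

**Proof.** To reduce circuits to expressions, use Lemmas 5.1 and 3.1. Here $E_\rho$ appends a sufficiently long uniformly random string $\rho$, and $\psi$ returns the first $n$ bits. This preserves the uniform distribution.

Conversely, matching for $\mathsf{RE}(\neg)$ takes polynomial time by dynamic programming over substrings. Matching for $\mathsf{RE}(\cap)$ is in LOGCFL (Petersen, 2002). Hard-wiring the expression gives a polynomial-size circuit of the appropriate kind. ∎

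Thus, if any class with a polynomial-time evaluation algorithm is hard in one of the four settings, so is $\mathsf{RE}(\neg)$. In particular, any one-way function makes $\mathsf{RE}(\neg)$ hard with queries under the uniform distribution, since it yields pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999).

### 5.2 One complement suffices

Lemma 5.1 uses one complement per layer. The construction of Attias et al. also needs an unbounded number. We reduce that number to one under the following assumption.

**Assumption 5.3 (Local PRG).** *For some constant $d$, there is an efficiently samplable family of maps $G:\Sigma^\kappa\to\Sigma^{\kappa^2}$ in which every output bit depends on at most $d$ input bits, with the following property. For uniform $K\in\Sigma^\kappa$ and $Y\in\Sigma^{\kappa^2}$, no polynomial-time algorithm distinguishes $(G,G(K))$ from $(G,Y)$ with non-negligible advantage.*

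This is the standard assumption of a polynomial-stretch generator in $\mathsf{NC}^0$ (Ishai et al., 2008). The version used by Attias et al. requires a random dependency hypergraph but allows constant advantage. Ours allows any hypergraph but requires negligible advantage.

**Theorem 5.4 (Hardness with Queries under the Uniform Distribution).** *Under Assumption 5.3, there is no tractable PAC+MQ algorithm under the uniform distribution for any of the following tasks:*

1. *weakly learning expressions $(\neg Q)\Sigma^\star$, where $Q$ is a plain RE;*
2. *weakly learning expressions in $\mathsf{RE}(\cap)$ with at most $k(n)$ intersections, for any function $k(n)\to\infty$;*
3. *agnostically learning plain REs, that is, approximating an arbitrary target with error at most $\varepsilon$ above that of the best RE of size at most $s$.*

The proof is in Appendix A. We compose the generator a constant number of times to obtain a pseudorandom table. Each entry depends on constantly many features, and each feature has an RE much shorter than the table.

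Items 1 and 2 cannot be tightened without settling the remaining open problem. Removing the final $\Sigma^\star$ in item 1 leaves a plain RE with its labels flipped. An expression with a fixed number $k$ of intersections has an NFA of size $s^{O(k)}$, by the product construction.

## 6 Discussion and Open Questions

For distribution-free learning, the exponential gap between REs and NFAs has no effect beyond polynomial factors. Without queries, even more distinctions disappear at the quasi-polynomial scale. DFAs, NFAs, plain REs and $\mathsf{RE}(\cap)$ all have polynomial-size semi-unbounded circuits, and hence formulas of depth $O(\log^2(ns))$. Each class also contains the binary shuffle ideals. By Theorem 4.6, either all five classes are PAC learnable in quasi-polynomial time or none is.

Polynomial-time query learning of plain REs and NFAs under the uniform distribution remains open. So does the case $a=1/2$ of Theorem 4.4, which would show that these are the same question. It would also be interesting to know whether learning DFAs reduces to learning binary shuffle ideals in polynomial time.

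## References

- D. Angluin, J. Aspnes, S. Eisenstat and A. Kontorovich. On the learnability of shuffle ideals. *JMLR*, 2013.
- D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 1995.
- B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.
- I. Attias, L. Reyzin, N. Srebro and G. Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.
- K. Bringmann and M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. *FOCS*, 2015.
- K. Ellul, B. Krawetz, J. Shallit and M. Wang. Regular expressions: new results and open problems. *JALC*, 2005.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *JACM*, 1986.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SICOMP*, 1999.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with constant computational overhead. *STOC*, 2008.
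- T. Jiang and B. Ravikumar. A note on the space complexity of some decision problems for finite automata. *IPL*, 1991.
- M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- Y. Lifshits and M. Lohrey. Querying and embedding compressed texts. *MFCS*, 2006.
- I. Oliveira, R. Santhanam and R. Tell. Expander-based cryptography meets natural proofs. *ITCS*, 2019.
- H. Petersen. Decision problems for generalized regular expressions. *DCAGRS*, 2000.
- H. Petersen. The membership problem for regular expressions with intersection is complete in LOGCFL. *STACS*, 2002.
- L. Pitt and M. Warmuth. Prediction-preserving reducibility. *JCSS*, 1990.
- P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *HICSS*, 1971.
- L. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
- H. Venkateswaran. Properties that characterize LOGCFL. *JCSS*, 1991.

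## Appendix A. Hardness with One Complement

The construction is the tree of Goldreich et al. (1986), with large arity and constant depth. The idea of viewing a local generator with simple indexing as a pseudorandom function appears in Applebaum and Raykov (2016) and Oliveira et al. (2019).

**Proof of Theorem 5.4.** Suppose a learner runs in time at most $(ns)^e$ and, with probability $2/3$, achieves error at most $1/2-(ns)^{-e}$, where $e\ge1$. Choose a constant power of two $c$ with $c\ge3e(5+\log c)$. Let $\kappa$ range over large powers of two.

**A pseudorandom table.** Split $G(K)$ into blocks $G_1(K),\dots,G_\kappa(K)\in\Sigma^\kappa$. For $a_1,\dots,a_c\in[\kappa]$, let
$$F(a_1,\dots,a_c)=\text{the first bit of }G_{a_1}(G_{a_2}(\cdots G_{a_c}(K)\cdots)).$$
The entire table of $F$ is indistinguishable from uniform. Indeed, it is produced by a tree of at most $2\kappa^{c-1}$ calls to $G$. Replace their outputs with uniform strings one at a time, parents before children. Each replacement concerns a fresh uniform seed, so it changes an efficient test's acceptance probability negligibly. There are only polynomially many replacements.

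Write $(a_1,\dots,a_c)$ as a string of $n_0=c\log\kappa$ bits. On longer strings, $F$ reads only the first $n_0$ bits.

**Features.** Write bit $j$ of $G_a(K)$ as
$$P_{a,j}(K_{\iota(a,j,1)},\dots,K_{\iota(a,j,d)}).$$
Trace the output of $F$ back to the seed. For a path $\pi\in[d]^\ell$ with $\ell<c$, and $i\in[d]$, define
$$j_\emptyset=1,\qquad j_{\pi i}=\iota(a_{\ell+1},j_\pi,i).$$
The *features* are the seed bits $K_{j_\pi}$ with $|\pi|=c$, and the truth-table entries $P_{a_{\ell+1},j_\pi}(y)$ with $|\pi|=\ell<c$ and $y\in\Sigma^d$. Call them $b_1,\dots,b_t$. Their number depends only on $c$ and $d$. They specify all the leaves and gates of a $d$-ary formula for $F$, so $F=\Phi(b_1,\dots,b_t)$ for a fixed function $\Phi$.

**Expressions for the features.** Each feature is computed by a layered deterministic program that reads $a_1,\dots,a_c$ in order and has at most $\kappa$ states per layer. Its state holds the current index $j_\pi$, or the answer once that is known.

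Convert this program to an RE by the usual halving recursion (see Ellul et al., 2005). The words leading between two given states in one step have an RE of size at most $\kappa^2$. For twice as many steps, take the union over the middle state of the concatenation of the two halves. This multiplies the size by at most $3\kappa$.

A final union over end states gives an expression $[b_j=\sigma]$ of size $O(\kappa^{3+\log c})$. It matches exactly the strings of length $n_0$ on which $b_j=\sigma$.

**Expressions for $F$.** Enumerate $\Phi^{-1}(1)$ as $\sigma^1,\dots,\sigma^m$, where $m\le2^t$. Put
$$Q_i=\bigvee_{j=1}^t[b_j=1-\sigma^i_j],\qquad Q=\bigvee_{i=1}^mQ_i\Sigma^i\ \vee\ \bigvee_{\ell=0}^{n_0}\Sigma^\ell\ \vee\ \Sigma^{n_0+m+1}\Sigma^\star.$$
A string fails to match $Q$ exactly when, for some $i\in[m]$, it has length $n_0+i$ and feature vector $\sigma^i$. Hence $(\neg Q)\Sigma^\star$ computes $F$ on strings of length at least $n_0+m$. So does
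$$\Big(\bigvee_{i=1}^m\bigwedge_{j=1}^t[b_j=\sigma^i_j]\Big)\Sigma^\star,$$
which has at most $t2^t$ intersections.

Set $n=\kappa$ and $s=\kappa^{4+\log c}$. For large $\kappa$, both expressions have size at most $s$, and we have $n\ge n_0+m$ and $k(n)\ge t2^t$. Let $\tau=(ns)^e$. Our choice of $c$ gives $\kappa^c\ge\tau^3$.

**The distinguisher.** Given a table, run the learner for at most $\tau$ steps, using the table to label its examples and answer its queries. Estimate the error of its hypothesis within $1/(4\tau)$, with failure probability $o(1)$. Accept if the estimate is at most $1/2-1/(2\tau)$. This takes time polynomial in $\kappa$.

For the table of $F$, the test accepts with probability at least $2/3-o(1)$.

For a uniform table, condition on the learner's view, which includes at most $\tau$ entries. The hypothesis's error is an average of $\kappa^c$ independent variables in $[0,1]$, one per entry. Each unseen entry contributes a variable with mean $1/2$. The mean error is therefore at least $1/2-\tau^{-2}$. By Hoeffding's inequality, the error exceeds $1/2-1/(4\tau)$ except with probability $\exp(-\Omega(\tau))$.

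The test thus accepts a uniform table with probability $o(1)$. This contradicts Assumption 5.3 and proves items 1 and 2.

**Agnostic learning.** Let $p=\Pr[F=1]$. Some $\sigma^i$ occurs with probability at least $2^{-t}p$. As a predictor of $1-F$, the plain expression $Q_i\Sigma^\star$ then has error at most $p(1-2^{-t})$. The expression $\emptyset$ has error $1-p$. The smaller of these errors is at most
$$\frac{1-2^{-t}}{2-2^{-t}}\le\frac12-2^{-t-2}.$$
An agnostic learner run with the constant $\varepsilon=2^{-t-3}$ therefore weakly learns $1-F$. Since $\varepsilon$ affects its running time by only a constant factor, we can fix $e$ before choosing $c$. Flipping its labels and its hypothesis gives a weak learner for $F$, and the same distinguisher proves item 3. ∎
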